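\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\Li}{\mathcal L}
\newcommand{\Ha}{\mathcal H}
\newcommand{\Res}{\mathcal R}
\newcommand{\C}{\mathcal C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\epsilon}
\newcommand{\wf}{w_{\mathrm f}}
\newcommand{\ef}{e_{\mathrm f}}

\title[The complexity exponent of HJB equations]{The complexity exponent of
Hamilton-Jacobi-Bellman equations with Lipschitz to $\C^{1,1}$ data, up to an
additive constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

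\begin{abstract}
We study the cost of solving, uniformly on a cube, the
Hamilton-Jacobi-Bellman equation of a finite horizon diffusion control problem
in dimension $d$, with $M$ switching modes and a continuum control in
$[0,1]^n$. The diffusion may be controlled, state dependent and degenerate.
The data are time independent, satisfy standard growth conditions, and have
smoothness $r\in[1,2]$, from Lipschitz ($r=1$) to $\C^{1,1}$ ($r=2$).
We construct a probabilistic max-plus algorithm which reaches the precision
$\eps$, with probability at least $1-\eps$, in
$O(M\log^2(2M)\,\eps^{-(d+n)/r-35})$ operations on real numbers.
Any algorithm based on point evaluations of the data needs
$\Omega(M\eps^{-(d+n)/r})$ of them. The implied constants depend on the
dimension, but the gap between the two exponents does not. Up to this gap,
stochastic control has the same exponent as the maximization of a single
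function of the state and the control. The proof uses a Bellman equation for
the semiconvex dual of the value function, and a smoothed policy iteration in
which space discretization errors do not add up over the time steps.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-int}

We consider a diffusion on $\R^d$ steered by a control $\alpha=(m,u)$, where
the mode $m$ belongs to a set $\M$ with $M$ elements and $u$ belongs to
$\U=[0,1]^n$. Pure switching corresponds to $n=0$. The state obeys
\[
d\xi_s=f^{m_s}(\xi_s,u_s)\,ds+\sigma^{m_s}(\xi_s,u_s)\,dW_s\enspace,
\]
with $W$ a $d$-dimensional Brownian motion and $\alpha_s=(m_s,u_s)$
progressively measurable. We also write $f^\alpha(x)$ for $f^m(x,u)$, and
similarly for the other data. Given a horizon $T$, discount rates
$\delta^m\geq0$, running rewards $\ell^m$ and a final reward $\psi$, the value
function is
\[
v(t,x)=\sup_{\alpha}\EE\Big[\int_t^T B_s\,\ell^{\alpha_s}(\xi_s)\,ds
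+B_T\,\psi(\xi_T)\;\Big|\;\xi_t=x\Big]\enspace,
\]
where $B_s=\exp(-\int_t^s\delta^{\alpha_\tau}(\xi_\tau)\,d\tau)$. Under the
assumptions made below, $v$ is a viscosity solution of the
Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{HJB}
-\partial_tv-\Ha(x,v,Dv,D^2v)=0\enspace,\qquad v(T,\cdot)=\psi\enspace,
\end{equation}
whose Hamiltonian is
\[
\Ha(x,v,p,\Gamma)=\max_{\alpha\in\M\times\U}\Big\{
\tfrac12\tr\big(\sigma^\alpha(x)\sigma^\alpha(x)\tp\Gamma\big)
+f^\alpha(x)\cdot p-\delta^\alpha(x)v+\ell^\alpha(x)\Big\}\enspace.
\]
No ellipticity is assumed. We ask how many operations are needed to compute
$v(0,\cdot)$ on a cube with a uniform error $\eps$.

In~\cite{FTW}, Fahim, Touzi and Warin discretized such equations in time by
writing the derivatives as weighted expectations. In~\cite{AF16,AF18}, Akian
and Fodjo combined this idea with a max-plus representation of $v$, that is, a
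representation as a supremum of quadratic forms, following McEneaney, Kaise and
Han~\cite{MKH}. The scheme of~\cite{AF18} is monotone under weak conditions,
and the theory of Barles and Jakobsen~\cite{BJ} bounds its error by
$O(h^{1/10})$, where $h$ is the time step. The error due to the discretization
in space, and thus the cost as a function of $\eps$, were left open there.

In~\cite{GMQ}, Gaubert, McEneaney and Qu showed that the approximation of a
smooth function by a supremum of quadratic forms with a common Hessian takes in
general on the order of $\eps^{-d/2}$ terms. This measures the size of the
answer, and the bounds on the cost of finding it are much larger. Indeed, a
dynamic programming method projects on its basis at each time step, and the
projection errors are summed, see Akian, Gaubert and Lakhoua~\cite{AGL}. This
estimate calls for $(\eps h)^{-d/2}$ terms, hence for $\eps^{-d}$ terms even
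with a time discretization of order one.

Grid methods meet the same obstacle. For Lipschitz data, the semi-Lagrangian
error bound $O(h^{1/4}+\Delta x/h)$ of Debrabant and Jakobsen~\cite{DJ} and
Picarelli and Reisinger~\cite{PR} leads to $\eps^{-5d}$ grid points and
$\eps^{-4}$ time steps. Krylov's bound $O(\Delta x^{1/2})$ for operators
written along fixed lattice directions~\cite{Kr05} leads to $\eps^{-2d}$
points, although a Lipschitz function is described by $\eps^{-d}$ values.
More is known in discrete time. Chow and Tsitsiklis~\cite{CT} obtained an
algorithm of optimal order in $\eps$ for discounted problems with transition
densities. Belomestny~\cite{Bel} recently determined, up to a multiplicative
constant, the logarithm of the simulation cost for two-action problems with
nonexpansive transitions. We know of no published bound with the sharp
coefficient of $d$ in the exponent for general controlled diffusions.

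Here, we determine this coefficient. Assume that the data are time independent
and have smoothness $r\in[1,2]$ in $(x,u)$, where $r=1$ means Lipschitz and
$r=2$ means $\C^{1,1}$. The dynamics may grow linearly, the rewards may grow
polynomially, and $\psi$ may be a maximum of $M$ such rewards. We construct a
randomized algorithm which returns, with probability at least $1-\eps$, a
supremum of quadratic forms within $\eps$ of $v(0,\cdot)$ on $[-1,1]^d$, after
\begin{equation}\label{main-cost}
O\big(M\log^2(2M)\;\eps^{-(d+n)/r-35}\big)
\end{equation}
operations on real numbers (Theorem~\ref{th-main}). A classical argument shows
that on the order of $M\eps^{-(d+n)/r}$ evaluations of the data are necessary
(Theorem~\ref{th-lower}). For switching problems with $\C^{1,1}$ data, such as
affine dynamics and quadratic rewards, the cost is thus the size $\eps^{-d/2}$
of~\cite{GMQ} times a power of $1/\eps$ that does not depend on $d$.

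This is a complexity result, and we make no claim of practical efficiency. The
implied constants depend on $d$ and $n$, and the number $35$ is not optimized.
For Lipschitz switching problems, \eqref{main-cost} improves on the above bound
$\eps^{-5d-4}$ when $d\geq8$. The algorithm differs from that of~\cite{AF18},
and we do not discuss the synthesis of controls.

Two facts underlie the method. The first concerns the coefficients of the
max-plus representation of $v$, which form its semiconvex dual $w$ in the sense
of Fleming and McEneaney~\cite{FM}. For $\C^{1,1}$ data, $w$ has a Lipschitz
gradient, as in the regularization of Lasry and Lions~\cite{LL}. Mollifying at
scale $\sqrt\eps$ therefore changes $w$ by $O(\eps)$, whereas it changes $v$ by
$\sqrt\eps$ near a kink. We show that $w$ satisfies an equation which, once
linearized in the gradient, is the Bellman equation of a problem with state
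independent dynamics. Related conjugations appear in Bismut~\cite{Bis} and in
Alvarez, Lasry and Lions~\cite{ALL}.

The second fact is an orthogonality relation (Lemma~\ref{lem-orth}). For any
nonnegative weights on a grid of states and controls, there is an explicit
policy whose mollified payoff has a Bellman residual of nearly zero weighted
average. Updating the weights multiplicatively, we get policies whose average
mollified payoff is almost a supersolution. It is then almost above $w$ by
comparison, and almost below $w$ because it is a payoff. Nothing is projected
from one time step to the next.

This argument follows the pattern of Blackwell's approachability
theorem~\cite{Bla}, with the matrix exponential weights of~\cite{TRW,AK}.
Exponential weights were applied state by state to Markov decision processes
in~\cite{EKM}. The duality between smooth supersolutions and occupation
measures is that of Fleming and Vermes~\cite{FV}, and the use of mollification
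in error estimates goes back to Krylov, see~\cite{Kr00}. Derivatives are
estimated by weighted simulations, as in~\cite{FTW,AF18}.

The dual equation is derived in Section~\ref{sec-dual}, and its Hamiltonian is
linearized in Section~\ref{sec-lin}. Section~\ref{sec-scheme} presents the
probabilistic scheme on a short time interval and its error estimate. The
complexity bounds are deduced in Section~\ref{sec-maxplus}.

\section{The semiconvex dual of Fleming and McEneaney and its equation}
\label{sec-dual}

We first work under the following assumption, to which the general case will be
reduced in Section~\ref{sec-maxplus}.
\begin{itemize}
\item[\bf(P)] We have $\delta^m=0$ and $\psi=\max_{m\in\M}\psi^m$. The maps
$f^m,\sigma^m,\ell^m,\psi^m$ are $\mathbb Z^d$-periodic in $x$, bounded by $L$
and $L$-Lipschitz in $(x,u)$. Their gradients in $(x,u)$ are $K$-Lipschitz,
where $K\geq1$.
\end{itemize}
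Periodic functions are viewed as functions on $\TT^d=\R^d/\mathbb Z^d$.
Vectors and matrices carry the Euclidean scalar product and norm $|\cdot|$, and
symmetric matrices carry the Loewner order. The letters $C,C_0,C_1,\ldots$
denote positive constants depending only on $d,n,L,T$, and $C$ may change from
line to line. In particular, they do not depend on $K$ or $M$.

We use freely the dynamic programming principle, the viscosity property of $v$,
and the usual moment and stability estimates for Lipschitz stochastic
differential equations, see~\cite[Chapters 1 and 4]{YZ}. As the data are time
independent, $v$ is also defined for negative times.

\begin{lemma}\label{lem-reg}
There is a constant $L_1\geq\max(L,1)$, depending only on $d,n,L,T$, such that
for $t,t'\in[-1,T]$ the function $v(t,\cdot)$ is bounded by $L_1$ and
$L_1$-Lipschitz, the function $v(t,\cdot)+\frac12L_1K|\cdot|^2$ is convex, and
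\begin{equation}\label{time-reg}
|v(t,x)-v(t',x)|\leq L_1\big|\sqrt{T-t}-\sqrt{T-t'}\big|\enspace.
\end{equation}
\end{lemma}

\begin{proof}
The first two properties are standard. By a change of time, $v(T-\tau,x)$ is
the value of the problem on $[0,1]$ with data
$(\tau f,\sqrt\tau\sigma,\tau\ell,\psi)$. These are Lipschitz in $\sqrt\tau$,
which gives~\eqref{time-reg}.

Let $\xi^\pm$ and $\xi^0$ start from $x\pm z$ and $x$, with the same control.
Then $\EE|\xi^+_s-\xi^-_s|^4\leq C|z|^4$. Each of the maps
$F=f^\alpha,\sigma^\alpha,\ell^\alpha,\psi^m$ satisfies
\[
|F(\xi^+)+F(\xi^-)-2F(\xi^0)|\leq K|\xi^+-\xi^-|^2+L|\xi^++\xi^--2\xi^0|
\enspace.
\]
Gronwall's lemma gives $\EE|\xi_s^++\xi_s^--2\xi_s^0|^2\leq CK^2|z|^4$. A lower
bound on second differences is preserved by taking suprema. Applying this first
to $\psi$ and then to $v$, we get
$v(t,x+z)+v(t,x-z)-2v(t,x)\geq-CK|z|^2$.
\end{proof}

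Set $\lambda=1/(4L_1K)$, so that $\lambda\leq1/4$ and $K\leq1/\lambda$. For
$\mu\in[\lambda/2,2\lambda]$, define
\[
w_\mu(t,y)=\min_{x\in\R^d}\Big\{v(t,x)+\frac{|x-y|^2}{2\mu}\Big\}\enspace,
\qquad w=w_\lambda\enspace.
\]
The algorithm computes $w$. The other values of $\mu$ serve in the proofs.

\begin{lemma}\label{lem-dual}
For $t\in[-1,T]$, the function $w_\mu(t,\cdot)$ is periodic, bounded by $L_1$
and $L_1$-Lipschitz, and its gradient is $1/\mu$-Lipschitz. The minimum is
attained at $x=y-\mu Dw_\mu(t,y)$. The function $w_\mu$
satisfies~\eqref{time-reg}, and $|w_\mu-w|\leq L_1^2|\mu-\lambda|$. Finally,
\begin{equation}\label{inversion}
v(t,x)=\max_{y\in\R^d}\Big\{w_\mu(t,y)-\frac{|x-y|^2}{2\mu}\Big\}\enspace,
\end{equation}
and the expression in braces is concave in $y$.
\end{lemma}

\begin{proof}
The function $F=v(t,\cdot)+|\cdot|^2/(2\mu)$ is strongly convex with modulus
$1/(2\mu)$. Hence its Legendre transform $F^*$ is convex with a
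$2\mu$-Lipschitz gradient. Since $w_\mu(t,y)=|y|^2/(2\mu)-F^*(y/\mu)$, we get
the assertions on the gradient, the minimizer and the concavity, and
\eqref{inversion} is the identity $F^{**}=F$. The formula
$w_\mu(t,y)=\min_z\{v(t,y+z)+|z|^2/(2\mu)\}$ transfers the periodicity, the
bound and the moduli of continuity from $v$ to $w_\mu$. Lastly,
$\partial_\mu w_\mu=-\frac12|Dw_\mu|^2$ by the envelope theorem.
\end{proof}

In particular, $w_\mu$ is $(L_1/\eps)$-Lipschitz in $t$ on $[-1,T-\eps^2]$.
For $y,p\in\R^d$ and $S\in\R^{d\times d}$, put
\[
G^\alpha_\mu(y,p,S)=f^\alpha(x)\cdot p+\ell^\alpha(x)
-\frac{|S-\sigma^\alpha(x)|^2}{2\mu}\enspace,\qquad x=y-\mu p\enspace.
\]
The next result says that $w_\mu$ solves the dual equation
\[
\partial_tw_\mu+\sup_{\alpha,S}\Big\{\tfrac12\tr(SS\tp D^2w_\mu)
+G^\alpha_\mu(y,Dw_\mu,S)\Big\}=0\enspace,
\]
in which the volatility $S$ has become a free control.

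\begin{theorem}\label{th-dual}
Assume {\bf(P)}, and let $\mu\in[\lambda/2,2\lambda]$.

{\rm(i)} For all $\alpha$ and $S$, in the sense of distributions on
$(-1,T)\times\R^d$,
\[
\partial_tw_\mu+\tfrac12\tr(SS\tp D^2w_\mu)+G^\alpha_\mu(y,Dw_\mu,S)\leq0
\enspace.
\]

{\rm(ii)} Let $\chi$ be smooth and $-1<t<t'\leq T$. Suppose that $w_\mu-\chi$
attains its maximum over $[t,t']\times\R^d$ at $(t,y)$, and that
$I-\mu D^2\chi(t,y)$ is positive definite. Then, at $(t,y)$,
\[
\partial_t\chi+\sup_{\alpha,S}\Big\{\tfrac12\tr(SS\tp D^2\chi)
+G^\alpha_\mu(y,D\chi,S)\Big\}\geq0\enspace.
\]
\end{theorem}

\begin{proof}
(i) Let $p=Dw_\mu(t,y)$ and $x=y-\mu p$. Let $\xi$ start from $\xi_0=x$ with
the constant control $\alpha$, and let $Y_s=y+SW_s$. By the definition of
$w_\mu$, dynamic programming and It\^o's formula,
\begin{align*}
\EE\,w_\mu(t+s,Y_s)&\leq\EE\,v(t+s,\xi_s)+\frac{\EE|\xi_s-Y_s|^2}{2\mu}\\
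&\leq w_\mu(t,y)-s\,G^\alpha_\mu(y,p,S)+O(s^{3/2})\enspace,
\end{align*}
uniformly in $(t,y)$. Integrate against a nonnegative test function, transfer
the shift $(s,SW_s)$ to that function, divide by $s$ and let $s\to0$.

(ii) We may assume that the maximum is zero. Put
$p=D\chi(t,y)=Dw_\mu(t,y)$, $\Gamma=D^2\chi(t,y)$ and $x=y-\mu p$. Let $B$ be a
small closed ball centered at $y$. For $(s,x')$ near $(t,x)$, the map
$y'\mapsto\chi(s,y')-|x'-y'|^2/(2\mu)$ is strongly concave on $B$. By the
implicit function theorem, it has an interior maximizer depending smoothly on
$(s,x')$, equal to $y$ at $(t,x)$. Its maximum $\Phi(s,x')$ satisfies, at
$(t,x)$,
\[
\Phi=v\enspace,\quad\partial_t\Phi=\partial_t\chi(t,y)\enspace,\quad
D\Phi=p\enspace,\quad D^2\Phi=\Gamma(I-\mu\Gamma)^{-1}\enspace.
\]
The concave map $y'\mapsto w_\mu(s,y')-|x'-y'|^2/(2\mu)$ is strictly larger at
$y$ than on $\partial B$ when $(s,x')=(t,x)$, hence also for $(s,x')$ nearby.
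So it attains its global maximum in $B$, and~\eqref{inversion} gives
$v(s,x')\leq\Phi(s,x')$ for $(s,x')$ near $(t,x)$ with $s\geq t$. The
subsolution inequality for~\eqref{HJB} comes from dynamic programming and only
involves later times. Therefore $\partial_t\Phi+\Ha(x,v,p,D^2\Phi)\geq0$. We
conclude with the identity
\[
\tfrac12\tr\big(\sigma\sigma\tp\Gamma(I-\mu\Gamma)^{-1}\big)
=\max_S\Big\{\tfrac12\tr(SS\tp\Gamma)-\frac{|S-\sigma|^2}{2\mu}\Big\}\enspace,
\]
in which the maximum is attained at $S=(I-\mu\Gamma)^{-1}\sigma$.
\end{proof}

\section{Linear approximations of the dual Hamiltonian and their estimates}
\label{sec-lin}

The map $G^\alpha_\mu$ need not be convex in $p$, so we shall linearize it
around an approximation of $Dw$. The quality of this approximation is measured
by a number $e\in(0,L_1^2\lambda]$. We also use a parameter $\beta\in(0,1]$.
In this section and the next, constants depend neither on $e$ nor on $\beta$.
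We call $\mu$ \emph{admissible} if $|\mu-\lambda|\leq\min(e,\lambda/2)$.

\begin{lemma}\label{lem-close}
There is a constant $C_0\geq\sqrt n$ with the following property. Let $\mu$ be
admissible, $0<\eps\leq e$ and $t,t'\in[-1,T-\eps^2]$. Suppose that
\[
|t-t'|\leq\eps^2\enspace,\qquad|y-y'|_\infty\leq2\sqrt{\lambda\eps}\enspace,
\qquad\lambda|p'-Dw(t',y')|^2\leq e\enspace.
\]
Then $p=Dw_\mu(t,y)$ satisfies $|y-y'|+\lambda|p-p'|\leq C_0\sqrt{\lambda e}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-dual}, the function $F=w_\mu(t,\cdot)-w(t',\cdot)$ is bounded
by $Ce$ and has a $3/\lambda$-Lipschitz gradient. A Taylor expansion with step
$\sqrt{\lambda e}$ gives $|DF|\leq C\sqrt{e/\lambda}$. It remains to use that
$Dw(t',\cdot)$ is $1/\lambda$-Lipschitz.
\end{proof}

Fix a mode $m$ and a matrix $S$. For a triple $\zeta=(y,p,u)$ with
$|p|\leq L_1$ and $u\in\U$, write
\[
G(\zeta)=G^{(m,u)}_\lambda(y,p,S)\enspace,\qquad
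Z=Z(\zeta)=1+\lambda^{-1}|S-\sigma^m(y-\lambda p,u)|\enspace.
\]
Two such triples are called \emph{close} if
$|y-y'|+\lambda|p-p'|+|u-u'|\leq C_0\sqrt{\lambda e}$.

\begin{lemma}\label{lem-G}
We have $|S|+|DG(\zeta)|\leq CZ$ and $|D_pG(\zeta)|\leq C(1+|S|)$. If $\zeta$
and $\zeta'$ are close, then $Z(\zeta')\leq CZ$ and
\begin{gather}
|D_pG(\zeta')-D_pG(\zeta)|\leq CZ\sqrt{\lambda e}\enspace,\label{Gp}\\
|G(\zeta')-G(\zeta)-DG(\zeta)\cdot(\zeta'-\zeta)|\leq CZe\enspace.
\label{taylor}
\end{gather}
Moreover, for $0\leq\theta\leq\lambda/2$ and for both signs,
\begin{equation}\label{shift}
\pm\big(G^{(m,u)}_{\lambda\pm\theta}(y,p,S)-G(\zeta)\big)
\geq\theta Z^2/20-C\theta\enspace.
\end{equation}
\end{lemma}

\begin{proof}
Evaluate the data at $(x,u)$ with $x=y-\lambda p$, and let
\[
q=(q_x,q_u)=p\cdot Df^m+D\ell^m+\lambda^{-1}(S-\sigma^m)\cdot D\sigma^m
\in\R^{d+n}\enspace.
\]
Then $D_yG=q_x$, $D_uG=q_u$ and $D_pG=f^m-\lambda q_x$. The first bounds follow
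from $|q|\leq CZ$, $|S|\leq L+\lambda Z$ and $\lambda Z\leq C(1+|S|)$.

For close triples, $|x-x'|+|u-u'|\leq C\sqrt{\lambda e}\leq C\lambda$, so that
$|Z(\zeta')-Z|\leq C$. Since $K\leq1/\lambda$, we also get
$|q'-q|\leq CZ\sqrt{e/\lambda}$. This gives~\eqref{Gp}, and
gives~\eqref{taylor} by integration along the segment $[\zeta,\zeta']$.

For $|\mu-\lambda|\leq\lambda/2$, the number
$N=\mu^{-1}|S-\sigma^m(y-\mu p,u)|$ satisfies $Z\leq\frac32N+C$. Hence
\[
\partial_\mu G^{(m,u)}_\mu(y,p,S)\geq\tfrac12N^2-C(1+N)
\geq\tfrac14N^2-C\geq Z^2/20-C\enspace,
\]
and~\eqref{shift} follows by integration in $\mu$.
\end{proof}

The factor $Z$ is unbounded, because $S$ is unconstrained. The role
of~\eqref{shift} is to absorb the errors that grow with $Z$, at the price of a
small change of $\mu$.

We now let the drift be a free control as well. To a mode $m$ and a triple
$\zeta'=(y',p',u)$, we attach the following reward for the control
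$c=(b,S)\in\R^d\times\R^{d\times d}$:
\begin{equation}\label{reward}
g(y,c)=G(\zeta')+D_yG(\zeta')\cdot(y-y')-b\cdot p'
-\frac\beta\lambda\,|b-D_pG(\zeta')|^2\enspace.
\end{equation}
It is affine in $y$. It is a polynomial of degree at most two in $c$, since $G$
is quadratic in $S$ and $DG$ is affine in $S$. For $|y-y'|_\infty\leq1$,
Lemma~\ref{lem-G} gives
\begin{equation}\label{reward-bound}
|g(y,c)|\leq C\lambda^{-1}(1+|c|^2)\enspace,\qquad
|D_yg(y,c)|\leq C\lambda^{-1}(1+|c|)\enspace.
\end{equation}

\begin{theorem}\label{th-lin}
There is a constant $C_1$ with the following property. Let $\zeta=(y,p,u)$ and
$\zeta'=(y',p',u)$ be close, and let $g$ be given by~\eqref{reward}. Then, for
all $c=(b,S)$,
\begin{equation}\label{lin-upper}
b\cdot p+g(y,c)\leq G(\zeta)+C_1e(\beta^{-1}+\beta Z^2)\enspace.
\end{equation}
If $b=D_pG(\zeta)$, we also have
\begin{equation}\label{lin-lower}
b\cdot p+g(y',c)\geq G(\zeta)+D_yG(\zeta)\cdot(y'-y)
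-C_1e(\beta^{-1}+\beta Z^2)\enspace.
\end{equation}
\end{theorem}

\begin{proof}
Put $\tilde b=b-D_pG(\zeta')$. The left-hand side of~\eqref{lin-upper} equals
\[
G(\zeta')+DG(\zeta')\cdot(\zeta-\zeta')
+\tilde b\cdot(p-p')-\beta\lambda^{-1}|\tilde b|^2\enspace.
\]
By~\eqref{taylor}, the first two terms add up to at most $G(\zeta)+CZe$. The
last two add up to at most $\lambda|p-p'|^2/(4\beta)\leq Ce/\beta$.

The left-hand side of~\eqref{lin-lower} equals
$G(\zeta')-D_pG(\zeta)\cdot(p'-p)-\beta\lambda^{-1}|\tilde b|^2$. We
apply~\eqref{taylor} to the first two terms, and~\eqref{Gp} gives
$\beta\lambda^{-1}|\tilde b|^2\leq C\beta Z^2e$. In both cases we conclude with
$Z\leq\beta^{-1}+\beta Z^2$.
\end{proof}

\section{A probabilistic scheme for the dual equation}\label{sec-scheme}

We count operations on real numbers. A unit cost is assigned to an arithmetic
operation, a comparison, an integer part, a memory access, an elementary
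function, a draw from a fixed one-dimensional law, and the diagonalization of a
symmetric matrix of size at most $1+d+d^2$. An evaluation of the data of one
mode at one point also has unit cost. Under {\bf(P)}, it includes their
gradients.

Let $[t_0,t_1]\subset[0,T-2\eps^2]$, and assume that
\begin{equation}\label{range}
\eps\leq\beta\lambda\enspace,\qquad\eps/\beta\leq e\leq L_1^2\lambda\enspace,
\qquad\eps^2\leq t_1-t_0\leq\beta^2\enspace.
\end{equation}
Throughout this section, $\beta\leq\beta_0$, where $\beta_0$ is a small enough
constant depending only on $d,n,L,T$. This makes $\eps$ small as well. We are
given measurable maps $\wf:\TT^d\to\R$ and
$\bar p:[t_0,t_1]\times\TT^d\to\R^d$. Both are bounded by $L_1$ and can be
evaluated in $C$ operations, and they satisfy
\begin{equation}\label{input}
|\wf-w(t_1,\cdot)|\leq\ef\enspace,\qquad\lambda|\bar p-Dw|^2\leq e\enspace.
\end{equation}
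The discretization parameters are
\[
\Delta_x=\sqrt{\lambda\eps}\in[\eps,\tfrac14)\enspace,\quad
\Delta_t=\eps^4\enspace,\quad h=\eps^{12}\enspace,\quad
\gamma=\eps^{1/(4d+4)}\enspace,\quad t_2=t_1-2\Delta_t\enspace.
\]
Let $\rho_1$ be the probability density proportional to $\exp(-1/(1-s^2))$ on
$(-1,1)$, and define the smooth even kernel
\[
\rho(t,y)=\Delta_t^{-1}\Delta_x^{-d}\,\rho_1(t/\Delta_t)
\prod_{k=1}^d\rho_1(y_k/\Delta_x)\enspace.
\]

Consider the lattice of $\R\times\TT^d$ which contains $(t_1-\Delta_t,0)$ and
has mesh $\gamma\Delta_t$ in time and $1/\lceil1/(\gamma\Delta_x)\rceil$ in
space. Let $\U_0$ be the uniform grid of $\U$ with mesh
$1/\lceil1/\Delta_x\rceil$. A \emph{node} $i=(s_i,z_i,\alpha_i)$ consists of a
lattice point with $t_0-2\Delta_t\leq s_i\leq t_1-\Delta_t$ and a control
$\alpha_i=(m_i,u_i)\in\M\times\U_0$. The set $\I$ of nodes satisfies
\begin{equation}\label{count}
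\#\I\leq CM(K/\eps)^{(d+n)/2}\eps^{-17/4}\leq CM\eps^{-d-n-5}\enspace.
\end{equation}
The union of the boxes $B_i=\{(t,y):\rho(t-s_i,y-z_i)>0\}$ is a set
$(t_-,t_1)\times\TT^d$ with $t_0-3\Delta_t\leq t_-\leq t_0-2\Delta_t$. We
denote by $g_i$ the reward~\eqref{reward} attached to $m_i$ and to the triple
$(z_i,\bar p(\max(s_i,t_0),z_i),u_i)$, with $y-z_i$ taken in $[-1/2,1/2)^d$.

A \emph{weighting} is a family $\nu=(\nu_i)_{i\in\I}$ of positive measures on
the space of controls $c=(b,S)$, with masses $|\nu_i|\in(0,\infty)$, such that
$\int|c|^2d\nu_i\leq\eps^{-2}|\nu_i|$. Let $b_i$, $a_i$ and $\bar g_i(y)$ be
the means of $b$, $SS\tp$ and $g_i(y,c)$ under $\nu_i/|\nu_i|$.
By~\eqref{reward-bound},
\begin{equation}\label{coef}
|b_i|\leq\eps^{-1}\enspace,\quad\tr a_i\leq\eps^{-2}\enspace,\quad
|\bar g_i|\leq C\eps^{-3}\enspace,\quad|D\bar g_i|\leq C\eps^{-2}\enspace.
\end{equation}
We put $\Li_i=\partial_t+b_i\cdot D+\frac12\tr(a_iD^2)$.

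Each weighting defines a Markov chain. At a point $(t,y)$ with $t_-<t<t_1$,
draw a node $i$ with probability proportional to $|\nu_i|\,\rho(t-s_i,y-z_i)$.
Receive $h\bar g_i(y)$ and move to
\[
\big(t+h,\;y+hb_i+a_i^{1/2}W_h\big)\enspace,
\]
with a new Gaussian increment $W_h$ at each step. When $t\geq t_1$, receive
$\wf(y)$ and stop. The state is never rounded to the lattice. The total payoff
of a run is at most $C\eps^{-3}$ in absolute value. Its expectation is denoted
by $V^\nu(t,y)$, and we put $V^\nu=0$ for $t\leq t_-$.

For a smooth function $\phi$, the \emph{residual} at the node $i$ is
\[
\Res_i[\phi](c)=\Big(\partial_t\phi+b\cdot D\phi
+\tfrac12\tr(SS\tp D^2\phi)\Big)(s_i,z_i)+g_i(z_i,c)\enspace.
\]
It has degree at most two in $c$. Let $\hat c$ be the column vector
$(1,c)\in\R^{1+d+d^2}$, and let $A_i[\phi]$ be the symmetric matrix such that
\begin{equation}\label{defA}
\hat c\tp A_i[\phi]\,\hat c=\Res_i[\phi](c)
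+\eps^2(1+|c|^2)\,\Res_i[\phi](0)\quad\text{for all }c\enspace.
\end{equation}
For a positive definite matrix $P$ of the same size, let $\tilde P$ be obtained
by adding $\eps^2\tr P$ to its top left entry. Let $\nu_P$ be the multiple of a
Gaussian measure such that $\int\hat c\,\hat c\tp d\nu_P=\tilde P$. Then
\begin{equation}\label{nuP}
\tr(PA_i[\phi])=\int\Res_i[\phi]\,d\nu_P\enspace,\qquad
\eps^2\int|c|^2d\nu_P\leq|\nu_P|\leq2\tr P\enspace.
\end{equation}
So any family of positive definite matrices defines a weighting.

One run of the chain gives an unbiased estimate of $A_i[\rho*V^\nu]$. To get
it, draw $(t,y)$ uniformly in $B_i$, and let $X$ be the payoff of a run started
there. Then replace each derivative $\partial(\rho*V^\nu)(s_i,z_i)$ occurring
in the residual by
\begin{equation}\label{estimator}
\operatorname{vol}(B_i)\,(\partial\rho)(s_i-t,z_i-y)\,X\enspace.
\end{equation}
The resulting matrix has norm at most $C\eps^{-7}$.

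\begin{algorithm}\label{algo}\ 

\noindent\emph{Input:} The parameters $\eps,\beta$, the interval $[t_0,t_1]$,
and the maps $\wf$ and $\bar p$.

\noindent\emph{Output:} A function $\hat w$ on $[t_0,t_1]\times\TT^d$.

\noindent$\bullet$ \emph{Initialization:} Put $\Theta=\eps^{-1/4}\log(2M)$ and
$J=\lceil\eps^{-16}\Theta\rceil$.

\noindent$\bullet$ For $j=1,\ldots,J$, perform two steps:

(1) For each node $i$, compute
$P_i^j=\exp\big(\eps^{15}\sum_{k<j}\hat A_i^k\big)$. Let $\nu^j$ be the
weighting defined by these matrices, and write $V^j=V^{\nu^j}$.

(2) For each node $i$, compute an estimate $\hat A_i^j$ of $A_i[\rho*V^j]$ from
one new run, by~\eqref{estimator}.

\noindent$\bullet$ \emph{Tabulation:} Write $\bar V=J^{-1}\sum_jV^j$ and
$\chi=\rho*\rho*\bar V$. Take the coarsest uniform grid of
$[t_0,t_2]\times\TT^d$ with mesh at most $\eps^2$ in time and $\Delta_x$ in
space. At each grid point, estimate $\chi$ by the mean payoff of
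$\lceil\eps^{-9}\rceil$ runs. For each run, $j$ is uniform and the starting
point is shifted by a vector with density $\rho*\rho$. Extend this table to
$[t_0,t_1]\times\TT^d$ by using the nearest grid time and multilinear
interpolation in space. Truncate the result to $[-L_1,L_1]$ to get $\hat w$.
\end{algorithm}

\begin{theorem}\label{th-pass}
Assume {\bf(P)}, \eqref{range}, \eqref{input} and $\beta\leq\beta_0$. Then
Algorithm~\ref{algo} performs at most
$CM\log^2(2M)(K/\eps)^{(d+n)/2}\eps^{-131/4}$ operations, and there is a
constant $C_*$ such that, with probability at least $1-\eps^2$,
\[
|\hat w-w|\leq\ef+C_*\beta e\quad\text{on }[t_0,t_1]\times\TT^d\enspace.
\]
\end{theorem}

The proof relies on four lemmas. The first is the orthogonality relation
announced in the introduction.

\begin{lemma}\label{lem-orth}
For every weighting $\nu$,
\[
\Big|\sum_{i\in\I}\int\Res_i[\rho*V^\nu]\,d\nu_i\Big|
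\leq C\eps\sum_{i\in\I}|\nu_i|\enspace.
\]
\end{lemma}

\begin{proof}
Let $\eta_i=(h,hb_i+a_i^{1/2}W_h)$. By the Markov property, for all $(t,y)$,
\[
\sum_i|\nu_i|\,\rho(t-s_i,y-z_i)\Big(h\bar g_i(y)
+\EE\,V^\nu\big((t,y)+\eta_i\big)-V^\nu(t,y)\Big)=0\enspace.
\]
Integrate over $\R\times\TT^d$, and put $\phi=\rho*V^\nu$. The kernel is even,
$\bar g_i$ is affine on $B_i$, and the law of $\eta_i$ does not depend on
$(t,y)$. Hence
\[
\sum_i|\nu_i|\Big(h\bar g_i(z_i)+\EE\,\phi\big((s_i,z_i)+\eta_i\big)
-\phi(s_i,z_i)\Big)=0\enspace.
\]
By Dynkin's formula, the expression in parentheses differs from
$h(\bar g_i(z_i)+\Li_i\phi(s_i,z_i))$ by at most $h^2\sup|\Li_i^2\phi|$. Now
\eqref{coef} gives $\|\Li_i^2\rho\|_{L^1}\leq C\eps^{-8}$, and
$|V^\nu|\leq C\eps^{-3}$. So $h\sup|\Li_i^2\phi|\leq C\eps$, and we conclude by
dividing by $h$.
\end{proof}

\begin{lemma}\label{lem-mw}
With probability at least $1-\eps^2/2$,
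\begin{equation}\label{lmi}
A_i[\rho*\bar V]\leq C\eps I\quad\text{for all }i\in\I\enspace.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_j=\sum_i\tr P_i^j$ for $1\leq j\leq J+1$. For symmetric matrices, the
Golden--Thompson inequality states that $\tr\exp(A+B)\leq\tr(\exp A\,\exp B)$.
Also, $\exp B\leq I+B+B^2$ when $|B|\leq1$. Since
$|\eps^{15}\hat A_i^j|\leq C\eps^8\leq1$, we get
\[
\Pi_{j+1}\leq(1+C\eps^{16})\Pi_j+\eps^{15}\sum_i\tr(P_i^j\hat A_i^j)\enspace.
\]
By~\eqref{nuP} and Lemma~\ref{lem-orth}, the expectation of the last sum, given
the previous rounds, is at most $C\eps\Pi_j$. Therefore
$\EE\,\Pi_{J+1}\leq\Pi_1\exp(C'\Theta)$ for some constant $C'$, where
$\Pi_1\leq C\#\I$. By Markov's inequality, $\log\Pi_{J+1}\leq(C'+1)\Theta$
outside an event of probability at most $C\#\I\exp(-\Theta)$. All eigenvalues
of $\eps^{15}\sum_j\hat A_i^j$ are at most $\log\Pi_{J+1}$, and
$\eps^{15}J\geq\Theta/\eps$. So, outside this event,
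$J^{-1}\sum_j\hat A_i^j\leq C\eps I$ for all $i$.

The map $A_i$ is affine. Hence each entry of
$J^{-1}\sum_j\hat A_i^j-A_i[\rho*\bar V]$ is an average of $J$ martingale
differences bounded by $C\eps^{-7}$. By Azuma's inequality, it exceeds $\eps$
in absolute value with probability at most $2\exp(-\Theta/C)$. The total
probability of failure is thus at most $C\#\I\exp(-\Theta/C)$. By~\eqref{count}
this is less than $\eps^2/2$ for small $\eps$, uniformly in $M$.
\end{proof}

\begin{lemma}\label{lem-upper}
For every weighting $\nu$,
\begin{align*}
V^\nu&\leq w+\ef+C\beta e&&\text{for }t_-<t<t_1\enspace,\\
V^\nu&\geq w-\ef-C\eps&&\text{for }t_1-4\Delta_t\leq t<t_1\enspace.
\end{align*}
\end{lemma}

\begin{proof}
Let $\mu=\lambda+20C_1\beta e$, which is admissible if $\beta_0$ is small. Let
$Q_i$ be the box with the same center as $B_i$ and twice its sides. For
$(t,y)\in Q_i$, Lemma~\ref{lem-close} shows that $(y,Dw_\mu(t,y),u_i)$ is close
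to the triple defining $g_i$. By~\eqref{lin-upper} and~\eqref{shift}, for all
$c=(b,S)$,
\[
b\cdot Dw_\mu+g_i(y,c)\leq G_\mu^{\alpha_i}(y,Dw_\mu,S)+Ce/\beta
\quad\text{on }Q_i\enspace.
\]
Combine this with Theorem~\ref{th-dual}(i) and average with respect to $\nu_i$.
In the sense of distributions on $Q_i$, we obtain
\begin{equation}\label{super}
\Li_iw_\mu+\bar g_i\leq Ce/\beta\enspace.
\end{equation}

Take $(t,y)\in B_i$ and $Y_s=y+sb_i+a_i^{1/2}W_s$. Let $\tau$ be the minimum of
$h$ and of the first time at which $|Y_s-y|=\Delta_x/2$. As $\Li_i$ has
constant coefficients, we may mollify~\eqref{super}, apply It\^o's formula and
pass to the limit. This gives
\[
\EE\Big[w_\mu(t+\tau,Y_\tau)+\int_0^\tau\bar g_i(Y_s)\,ds\Big]
\leq w_\mu(t,y)+Che/\beta\enspace.
\]
By~\eqref{coef}, $\EE\sup_{s\leq h}|Y_s-y|^4\leq C\eps^{20}$, so the event
$\tau<h$ has probability at most $C\eps^{16}$. Replacing $\bar g_i(Y_s)$ by
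$\bar g_i(y)$ thus costs at most $Ch\eps^3$, and then replacing $\tau$ by $h$
costs at most $C\eps^{16}=Ch\eps^4$. Hence
\[
\EE\,w_\mu(t+h,Y_h)+h\bar g_i(y)\leq w_\mu(t,y)+Che/\beta\enspace.
\]
We sum this along the chain, whose duration is at most $2\beta^2$. The chain
stops at a time in $[t_1,t_1+h)$, and $|w_\mu-w|\leq C\beta e$. The first
inequality follows from this and~\eqref{input}.

A run started at $t\geq t_1-4\Delta_t$ lasts at most $5\eps^4$.
By~\eqref{coef}, both its running payoff and the expected norm of its
displacement are at most $C\eps$ in absolute value. The second inequality then
follows from~\eqref{input} and Lemma~\ref{lem-dual}.
\end{proof}

\begin{lemma}\label{lem-compare}
If~\eqref{lmi} holds, then $|\chi-w|\leq\ef+C\beta e$ on
$[t_0,t_2]\times\TT^d$.
\end{lemma}

\begin{proof}
The kernel is even and $Dw$ is $1/\lambda$-Lipschitz. So, on
$[t_0,t_2]\times\TT^d$,
\[
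|\rho*\rho*w-w|\leq C(\Delta_x^2/\lambda+\Delta_t/\eps)\leq C\eps\enspace.
\]
Recall that $\eps\leq\beta e$. Lemma~\ref{lem-upper} gives the required upper
bound on $\chi$, as well as
\begin{equation}\label{terminal}
\chi(t_2,\cdot)\geq w(t_2,\cdot)-\ef-C\eps\enspace.
\end{equation}
It remains to propagate~\eqref{terminal} backward in time.

\emph{Step 1: quadrature.} Let $\phi=\rho*\bar V$ and
$(t,y)\in[t_0,t_2]\times\TT^d$. Let $\omega(s,z)$ be the probability weights on
the lattice which are proportional to $\rho(t-s,y-z)$. All the points of
positive weight carry nodes. We claim that
\begin{equation}\label{quad}
\Big|\sum\omega(s,z)\,\partial\phi(s,z)-\partial\chi(t,y)\Big|\leq C\eps
\enspace,\qquad\Big|\sum\omega(s,z)(z-y)\Big|\leq C\eps\enspace,
\end{equation}
where $\partial$ is $\partial_t$ or a space derivative of order one or two.

Indeed, $\partial\chi=\rho*\partial\phi$ is an integral, which we write in the
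variables $(s/\Delta_t,z/\Delta_x)$. The lattice then has mesh at most
$\gamma$. The integrand is smooth and supported in a cube of side $2$, and its
derivatives of order $k=32(d+1)$ are bounded by $C\eps^{-7}$. By the Poisson
summation formula, the lattice Riemann sum differs from the integral by at most
$C\eps^{-7}\gamma^k=C\eps$. With $1$ or $z-y$ in place of $\partial\phi$, the
error is at most $C\eps^8$. Since $|\partial\phi|\leq C\eps^{-7}$, normalizing
the weights gives~\eqref{quad}.

\emph{Step 2: an inequality at contact points.} Let $\mu$ be admissible and
$\Lambda\geq0$. Suppose that
\begin{equation}\label{penal}
w_\mu-\chi-\Lambda(t_2-t)
\end{equation}
attains its maximum over $[t_0,t_2]\times\TT^d$ at a point $(t,y)$ with
$t<t_2$. At this point $p:=D\chi=Dw_\mu$. Also $\partial_t\chi\geq-L_1/\eps$,
because $w_\mu$ is $(L_1/\eps)$-Lipschitz in time.

Fix $\alpha\in\M\times\U_0$. The sums below run over the nodes with control
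$\alpha$, with the weights $\omega_i=\omega(s_i,z_i)$. By~\eqref{quad}
and~\eqref{reward-bound}, $\sum\omega_i\Res_i[\phi](0)\geq-C/\eps$. So
\eqref{lmi} and~\eqref{defA} give
$\sum\omega_i\Res_i[\phi](c)\leq C\eps(1+|c|^2)$ for all $c=(b,S)$.
Using~\eqref{quad} again, we get
\[
\partial_t\chi+\tfrac12\tr(SS\tp D^2\chi)
+\sum\omega_i\big(b\cdot p+g_i(z_i,c)\big)\leq C\eps(1+|c|^2)\enspace.
\]
Given $S$, choose $b=D_pG^\alpha_\lambda(y,p,S)$. Then $|c|\leq CZ$, so the
right-hand side is at most $C\beta eZ^2$. Lemma~\ref{lem-close} allows us to
apply~\eqref{lin-lower} to each term with $\omega_i>0$. By~\eqref{quad}, the
terms $D_yG\cdot(z_i-y)$ have an average of size at most $CZ\eps$. Therefore
\begin{equation}\label{contact}
\partial_t\chi+\tfrac12\tr(SS\tp D^2\chi)+G^\alpha_\lambda(y,p,S)
\leq C_2e(\beta^{-1}+\beta Z^2)\enspace.
\end{equation}

Any $u\in\U$ is a convex combination of the vertices of its cell in $\U_0$, and
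these are within $\sqrt n\,\Delta_x\leq C_0\sqrt{\lambda e}$ of $u$. Take the
same combination of the inequalities~\eqref{contact}, and apply~\eqref{taylor}
at $(y,p,u)$. The linear terms cancel. So~\eqref{contact} holds for all
$\alpha\in\M\times\U$ and all $S$, after increasing $C_2$. Note that $C_2$
depends neither on $\mu$ nor on $\Lambda$.

\emph{Step 3: comparison.} We now choose $\mu=\lambda-40C_2\beta e$, which is
admissible if $\beta_0$ is small. At a point as in Step 2, \eqref{contact}
and~\eqref{shift} give, for all $\alpha$ and $S$,
\[
\partial_t\chi+\tfrac12\tr(SS\tp D^2\chi)+G^\alpha_\mu(y,p,S)
\leq C_3e/\beta-C_2\beta eZ^2\enspace.
\]
Comparing the terms of degree two in $S$, we see that $I-\mu D^2\chi$ is
positive definite. Theorem~\ref{th-dual}(ii), applied to
$\chi+\Lambda(t_2-t)$, then yields $\Lambda\leq C_3e/\beta$. Consequently, for
$\Lambda=2C_3e/\beta$, the maximum of~\eqref{penal} is attained at $t=t_2$. We
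conclude with~\eqref{terminal}, $\Lambda(t_2-t_0)\leq2C_3\beta e$ and
$|w_\mu-w|\leq C\beta e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-pass}]
The payoffs are bounded by $C\eps^{-3}$. By Hoeffding's inequality, an entry of
the table differs from $\chi$ by more than $\eps$ with probability at most
$2\exp(-1/(C\eps))$. There are at most $C\eps^{-d-2}$ entries, so all are
within $\eps$ of $\chi$ with probability at least $1-\eps^2/2$. The
interpolation does not increase uniform errors, and it reproduces $w$ up to
$C(\Delta_x^2/\lambda+\eps)\leq C\eps$. Lemmas~\ref{lem-mw}
and~\ref{lem-compare} now give the error bound.

The number $|\nu_i^j|$ and the coefficients $b_i$, $a_i^{1/2}$, $\bar g_i$ are
obtained from $P_i^j$ in $C$ operations, since only moments of order at most
two are involved. In each round we store them, along with the cumulative sums
of the masses over the controls at each lattice point. A step of the chain
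chooses among at most $C\gamma^{-d-1}=C\eps^{-1/4}$ lattice points, and then
finds the control by binary search. It costs at most $C\eps^{-1/4}\log(2M)$.
A run has at most $C\eps^{-12}$ steps, and there are at most $CJ\#\I$ runs,
tabulation included. We conclude by~\eqref{count}, since
$\frac14+12+\frac{65}4+\frac{17}4=\frac{131}4$.
\end{proof}

\section{The probabilistic max-plus method and its complexity}
\label{sec-maxplus}

In Theorem~\ref{th-pass}, the error $e$ on the gradient comes back multiplied
by the small factor $\beta$. We can therefore iterate the scheme, starting from
$\bar p=0$.

\begin{theorem}\label{th-periodic}
There is a constant $C=C(d,n,L,T)$ with the following property. Under {\bf(P)}
and for $0<\eps\leq1/(CK)$, a randomized algorithm computes, in at most
\[
CM\log^2(2M)\,(K/\eps)^{(d+n)/2}\,\eps^{-33}
\]
operations, a maximum $\hat v$ of at most $C(K/\eps)^{d/2}$ concave quadratic
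forms with a common Hessian. With probability at least $1-\eps$, it satisfies
$|\hat v-v(0,\cdot)|\leq C\eps$ on $[-1,1]^d$.
\end{theorem}

\begin{proof}
Fix $\beta\leq\beta_0$ such that $28dC_*\beta\leq1$. From now on $\beta$ is a
constant, and the condition on $\eps$ ensures that $\eps\leq\beta\lambda$.

Consider an interval as in~\eqref{range} and a final function $\wf$ with a
known error bound $\ef$. Suppose that $|\hat w-w|\leq\eta$. Let $\bar p$ be the
vector of forward difference quotients of $\hat w$ with step
$\sqrt{\lambda\eta}$, projected on the ball of radius $L_1$. Each quotient has
an error of at most $\frac52\sqrt{\eta/\lambda}$, so
\begin{equation}\label{slopes}
\lambda|\bar p-Dw|^2\leq7d\eta\enspace.
\end{equation}

Start with $\bar p=0$ and $e=L_1^2\lambda$, for which~\eqref{input} holds, and
run Algorithm~\ref{algo}. If $e\geq\max(28d\ef,2\eps/\beta)$, compute a new
$\bar p$ with $\eta=\ef+C_*\beta e$. Then $7d\eta\leq e/2$, so
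by~\eqref{slopes} we may replace $e$ by $e/2$ and run the algorithm again.
Otherwise, stop. There are at most $C\log(1/\eps)$ calls. If they all succeed,
the last output satisfies
\[
|\hat w-w|\leq\ef+C_*\beta\max(28d\ef,2\eps/\beta)\leq2\ef+2C_*\eps\enspace.
\]

Divide $[0,T-2\eps^2]$ into $\lceil T/\beta^2\rceil$ equal intervals and treat
them backward. On each of them, $\hat w(t_0,\cdot)$ provides the final function
for the next. To start, compute $w(T,z)$ within $C\eps$ at the points $z$ of
the space grid used for tabulation, and interpolate. This amounts to minimizing
the convex $2L$-Lipschitz function $\psi+|\cdot-z|^2/(2\lambda)$ on the ball of
center $z$ and radius $\lambda L$. It takes $\lceil\eps^{-2}\rceil$ projected
subgradient steps, each of cost $CM$. After truncation, \eqref{time-reg} shows
that we have a final function at time $T-2\eps^2$ with $\ef\leq C\eps$.

The number of intervals is a constant. So we obtain
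$|\hat w(0,\cdot)-w(0,\cdot)|\leq C\eps$ at the stated cost, outside an event
of probability at most $C\eps^2\log(1/\eps)\leq\eps$. Finally, put
\[
\hat v(x)=\max_z\Big\{\hat w(0,z)-\frac{|x-z|^2}{2\lambda}\Big\}\enspace,
\]
where $z$ ranges over the points of the periodic space grid in $[-2,2]^d$. The
function maximized in~\eqref{inversion}, with $\mu=\lambda$, has a
$2/\lambda$-Lipschitz gradient. This gradient vanishes at a maximizer, which
lies within $\lambda L_1\leq1/4$ of $x$. Restricting $y$ to the grid therefore
costs at most $C\Delta_x^2/\lambda=C\eps$.
\end{proof}

We now allow less regular and unbounded data. Let $r\in[1,2]$, $L\geq1$ and
$\U'=[-1,2]^n$. Denote by $[F]_r$ the Lipschitz constant of a map $F$, to which
we add, when $r>1$, the H\"older constant of $DF$ with exponent $r-1$. We
assume that the data are defined for $u\in\U'$ and satisfy, for all $m\in\M$:
\begin{itemize}
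\item[\bf(A1)] $\delta^m\geq0$, and each of the maps $F=f^m,\sigma^m,\delta^m$
has $|F(0,0)|+[F]_r\leq L$ on $\R^d\times\U'$.
\item[\bf(A2)] $\psi=\max_{m\in\M}\psi^m$, and each of the maps
$F=\ell^m,\psi^m$ has $\sup|F|+[F]_r\leq LR^L$ on $[-R,R]^d\times\U'$, for all
$R\geq1$.
\end{itemize}
With $r=2$, this covers switching between linear quadratic problems with
controls in $\U$, with additive or multiplicative noise, and with a maximum of
quadratic forms as final reward. Constants may now also depend on $r$.

\begin{theorem}\label{th-main}
Assume {\bf(A1)} and {\bf(A2)}, and let $0<\eps<1$. There is a randomized
algorithm which uses only values of the data, performs at most
\[
CM\log^2(2M)\;\eps^{-(d+n)/r-35}
\]
operations, where $C=C(d,n,r,L,T)$, and returns a finite maximum $\hat v$ of
concave quadratic forms such that, with probability at least $1-\eps$,
\[
\sup_{x\in[-1,1]^d}|\hat v(x)-v(0,x)|\leq\eps\enspace.
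\]
\end{theorem}

\begin{proof}
It suffices to treat small $\eps$. We reduce the problem to {\bf(P)} in three
steps.

\emph{Step 1: discount.} Add a state coordinate $x_0$, with drift $\delta^m$
and no noise. Multiply $\ell^m$ and $\psi^m$ by a fixed smooth positive
function of $x_0$ which is bounded with its derivatives and equals $\exp(-x_0)$
for $x_0\geq0$. The new problem has no discount, and its value at $x_0=0$ is
$v$. After increasing $L$, it satisfies {\bf(A1)} and {\bf(A2)} in dimension
$d'=d+1$.

\emph{Step 2: localization.} Let $R\geq2$. Let $\varphi$ be a fixed smooth
function with values in $[0,1]$, equal to $1$ on $[-1,1]^{d'}$ and supported in
$(-2,2)^{d'}$. Multiply the data by $\varphi(x/R)$ and extend them with period
$4R$. Uniformly in $R$, the dynamics remain Lipschitz with linear growth, and
the rewards remain bounded by $C(1+|x|)^L$. For a given control and an initial
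state in $[-1,1]^{d'}$, the old and new trajectories agree until they leave
$[-R,R]^{d'}$, and their suprema have bounded moments of all orders. By the
Cauchy--Schwarz and Markov inequalities, the two values differ by $O(R^{-k})$,
for every fixed $k$.

Now divide the state by $4R$ and the rewards by $R^{L+2}$. The resulting data
$F$ are $\mathbb Z^{d'}$-periodic, bounded by $C$ and $C$-Lipschitz, and they
satisfy $[F]_r\leq CR$.

\emph{Step 3: regularization.} Let $1/s\geq2$ be an integer, and let $B$ be the
tensor product of centered quadratic B-splines. Replace each $F$ by
\[
F_s=\sum_{j}F(sj)\,B(\cdot/s-j)\enspace,
\]
where $j$ ranges over the integer vectors. On $\R^{d'}\times\U$, the value and
the gradient of $F_s$ are computed from $C$ values of $F$. The map
$F\mapsto F_s$ is local and positive, and it reproduces affine functions.
Subtracting from $F$ a constant, or its first order Taylor polynomial when
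$r>1$, we find
\[
|F_s|+|DF_s|\leq C\enspace,\qquad|F_s-F|\leq CRs^r\enspace,\qquad
|D^2F_s|\leq CRs^{r-2}\ \text{a.e.}
\]
So the value changes by at most $CRs^r$, and {\bf(P)} holds with
$K=CRs^{r-2}$ and with a constant in place of $L$.

Apply Theorem~\ref{th-periodic} with the precision $\eps'=s^r/(C'R)$. The
condition on $K\eps'$ holds if the constant $C'$ is large enough, because
$r\geq1$. Undoing the scalings and setting $x_0=0$, we get a maximum of concave
quadratic forms in $x$, whose error is $O(R^{L+3}s^r+R^{-k})$.

Take $1/s=\lceil(R^{L+4}/\eps)^{1/r}\rceil$. The number of operations is at
most
\[
CM\log^2(2M)\,(R/s)^{d+1+n}(R/s^r)^{33}
\leq CM\log^2(2M)\,\eps^{-(d+1+n)/r-33}R^{\kappa}\enspace,
\]
where $\kappa\geq1$ depends only on $d,n,L$. We choose $R=\eps^{-1/\kappa}$ and
$k=2\kappa$. The cost is then as stated. The error is $O(\eps/R+\eps^2)$, which
is at most $\eps$ for small $\eps$, and the probability of failure is at most
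$\eps'\leq\eps$.
\end{proof}

The lower bound is the usual hidden bump argument of global optimization. We
include it for completeness.

\begin{theorem}\label{th-lower}
Consider a randomized algorithm which has access to the data through at most
$Q$ evaluations. Suppose that, for all data satisfying {\bf(A1)} and {\bf(A2)},
it approximates $v(0,\cdot)$ on $[-1,1]^d$ within $\eps$ with probability at
least $2/3$. Then, for small $\eps$,
\[
Q\geq C^{-1}M\eps^{-(d+n)/r}\enspace.
\]
If $M>d$, this remains true when only $v(0,0)$ is required.
\end{theorem}

\begin{proof}
Take all the data equal to zero as a reference. Let $a=\min(1,T/(2d))$, and
choose at least $s^{-d-n}/C$ disjoint open cubes of side $s$ in
$[0,a]^d\times\U$. For each mode $m$ and each cube, define an alternative by
letting $\ell^m$ be a smooth nonnegative bump of height $s^r/C$ supported in
this cube. Then {\bf(A2)} holds. At the state where the bump peaks,
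$v(0,\cdot)=Ts^r/C$. This exceeds $4\eps$ if $s$ is a suitable multiple of
$\eps^{1/r}$.

Let $N$ be the number of alternatives. An evaluation distinguishes at most one
of them from the reference. So, when the algorithm runs on the reference, some
alternative is detected with probability at most $Q/N$. Run the algorithm on
both problems with the same random draws. With probability at least $1/3$ both
answers are correct, and then they differ. Hence $Q\geq N/3$.

If $M>d$, let $f^1,\ldots,f^d$ be the canonical basis of $\R^d$, and put the
bumps in the other $M-d\geq M/(d+1)$ modes. From the origin, the peak can be
reached by time $T/2$, and the state can then stay there. So $v(0,0)>2\eps$ for
each alternative, and the same argument applies.
\end{proof}

By Theorems~\ref{th-main} and~\ref{th-lower}, for fixed $M$, the best exponent
of $1/\eps$ in the cost of solving~\eqref{HJB} under {\bf(A1)} and {\bf(A2)}
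lies between $(d+n)/r$ and $(d+n)/r+35$, in every dimension. Its exact position
in this interval remains open.

\end{document}
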